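# Scale Consistency Implies Generalization: A Short Proof Without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural operator for Darcy flow can be tested against itself by restricting its prediction to a small cube and solving again there. Li et al. proved that this self-consistency error, together with the boundary error and the error on nearly constant coefficients, controls the $L^2$ error on strongly varying coefficients. Their proof solves and localizes a dual problem, and it quotes an elliptic boundary estimate. We prove the same theorem without either ingredient. An explicit formula gives a signed partition of unity, against which the square of any local solution is bounded by its values on the outer boundary. Summing these bounds gives the theorem.

## 1 Introduction

**Learning across scales.** A solution of a partial differential equation (PDE), restricted to a small cube and magnified, solves a rescaled equation. Li et al. [1] turn this fact into a training loss: a learned operator $\Psi$ should give the same answer on the small cube whether it solves the large problem or the rescaled one.

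**Consistency implies generalization.** The main theorem of [1] justifies this loss for Darcy flow. In its full form [1, Theorem B.2], it states that

$$
\text{test error}\le C\,(\text{training error}+\text{boundary error}+\text{self-consistency error}),
$$

where the training coefficients are nearly constant and the test coefficients need not be. Magnification flattens the coefficient, so the prediction is close to an exact solution on each small cube. The difficulty is to pass from these local statements to a global one when every error, including the boundary error, is measured only in $L^2$.

**Our approach.** Let $r$ be the prediction error. On each small cube $Q_j$, it is close to an exact solution $h_j$ that equals $r$ on $\partial Q_j$. We correct an ordinary partition of unity $\chi_j$ to a signed one $z_j$, for which

$$
\int_\Omega r^2=\sum_j\int_{Q_j} z_j r^2\approx\sum_j\int_{Q_j} z_j h_j^2\le B\sum_j\int_{\partial\Omega}\chi_j h_j^2=B\int_{\partial\Omega}r^2 .
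$$

Cauchy–Schwarz controls the approximation. The argument is simpler than that of [1] in three respects.

- **No dual problem.** In [1], one solves a PDE with the error as its source, cuts that solution into pieces, and estimates the differential operator on each piece. Here the only auxiliary object is an explicit function of the distance to the boundary.
- **No quoted elliptic estimate.** In [1], the boundary error is split off using the $L^2(\partial\Omega)\to L^2(\Omega)$ continuity of the solution map, which is taken from regularity theory. Here one computation handles both the interior and the boundary, and it also proves that continuity.
- **One use of the equation.** Beyond the existence, uniqueness and rescaling of weak solutions, we use the weak formulation only once per cube.

## 2 Related Work

**Scale-consistent learning.** The theorem, and the only earlier proof we know, are in [1]. We keep from that proof the choice of cube size, the triangle inequality (8) below, and the idea of localizing with a partition of unity. We replace its passage from local to global.

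**Domain decomposition with learned solvers.** Huang et al. [2] bound the error of a Schwarz iteration with learned local solvers, assuming that the exact iteration contracts. Wu, Kovachki and Liu [3] give approximation results for a related scheme. Our argument involves no iteration.

**Boundary inequalities for subharmonic functions.** Bounding a harmonic function in $L^2$ by its boundary values is classical; see Payne [4]. The closest antecedent of our method is the proof of $\int_\Omega f\le c\int_{\partial\Omega}f$ for nonnegative subharmonic $f$, which integrates by parts against the torsion function ([5]; see [6, §1.2]). Lemma A.2 is a localized version of that argument for $f=h^2$. In place of the torsion function we use a standard exponential barrier [7, Chapters 3 and 14]. The test function is the one from Caccioppoli's inequality.

## 3 Scale Consistency

Let $\Omega=[0,1]^d$, and let $\mathcal G(a,g)\in H^1(\Omega)$ be the weak solution of

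$$
-\nabla\cdot(a\nabla u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .
$$

We work under the standing assumption of [1] that every input pair considered satisfies

$$
0<\alpha\le a\le\Lambda,\qquad \|g\|_{L^\infty(\partial\Omega)}\le1,\qquad a\in C^1(\Omega),\quad g\in C^1(\partial\Omega), \tag{1}
$$

with $\alpha,\Lambda$ fixed. This includes the rescaled pairs passed to $\Psi$ below. The outputs of $\Psi$ lie in $H^1(\Omega)$, and boundary values are understood as traces.

**Rescaling.** Call $h\in H^1(Q)$ *$a$-harmonic* on a cube $Q$ if

$$
\int_Q a\nabla h\cdot\nabla\varphi=0\qquad\text{for all }\varphi\in H^1_0(Q).
$$

For a subcube $Q=b+\lambda\Omega\subset\Omega$, put $(\mathcal T_Qf)(\xi)=f(b+\lambda\xi)$. If $v$ is $a$-harmonic on $Q$, a change of variables gives

$$
\mathcal T_Qv=\mathcal G\big(\mathcal T_Qa,\ \mathcal T_Qv|_{\partial\Omega}\big). \tag{2}
$$

**Consistent operators.** An operator $\Psi$ is *scale-consistent* if, for all inputs and all subcubes,

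$$
\mathcal T_Q\Psi(a,g)=\Psi\big(\mathcal T_Qa,\ \mathcal T_Q\Psi(a,g)|_{\partial\Omega}\big). \tag{3}
$$

**Theorem 3.1** ([1, Theorems 3.1 and B.1]). *Suppose that $\Psi$ is scale-consistent, attains its boundary data, and agrees with $\mathcal G$ whenever $\|\nabla a\|_{L^\infty}\le\delta$, for some $\delta>0$. Then $\Psi\equiv\mathcal G$.*

Appendix A states and proves the quantitative theorem, which contains this one.

## 4 Conclusion

The generalization bound for scale-consistent operators follows by inserting a cutoff into a classical boundary inequality. The terms created by the cutoffs sum to zero, so the local inequalities add up to the global one.

**Limitations and future work.** Like [1], we make no claim about the best constant. Ours grows exponentially with the bound on $|\nabla a|/\alpha$. Both proofs use that gradient bound, so neither covers the discontinuous coefficients in the experiments of [1].

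## Appendix A. Proof of Theorem 3.1

### A.1 The quantitative estimate

**Training and test sets.** Let $\mathcal D_s$ consist of the pairs that satisfy (1) and $\|\nabla a\|_{L^\infty}\le s$. Fix $0<\delta<M$ and set $\lambda=\delta/M$. The training set is $\mathcal D_\delta$ and the test set is $\mathcal D_M$.

**The errors.** With $Q$ ranging over subcubes of side $\lambda$, define

$$
\begin{aligned}
\mathrm{Err}_{\mathcal D_s}(\Psi)&=\sup_{(a,g)\in\mathcal D_s}\|\Psi(a,g)-\mathcal G(a,g)\|_{L^2(\Omega)},\\
\mathrm{Err}_{\rm boundary}(\Psi)&=\sup_{(a,g)\in\mathcal D_M}\|\Psi(a,g)-g\|_{L^2(\partial\Omega)},\\
\mathrm{Err}_{\rm selfcon.}(\Psi)&=\sup_{(a,g)\in\mathcal D_M}\sup_Q\big\|\mathcal T_Q\Psi(a,g)-\Psi\big(\mathcal T_Qa,\mathcal T_Q\Psi(a,g)|_{\partial\Omega}\big)\big\|_{L^2(\Omega)}.
\end{aligned}
$$

**Theorem A.1** ([1, Theorem B.2]). *There is a constant $C$, depending only on $\delta,M$ and the fixed parameters $d,\alpha,\Lambda$, such that*

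$$
\mathrm{Err}_{\mathcal D_M}(\Psi)\le C\big(\mathrm{Err}_{\mathcal D_\delta}(\Psi)+\mathrm{Err}_{\rm boundary}(\Psi)+\mathrm{Err}_{\rm selfcon.}(\Psi)\big). \tag{4}
$$

Under the hypotheses of Theorem 3.1, the right side is zero for every $M>\delta$. Each input lies in some $\mathcal D_M$, so Theorem 3.1 follows.

### A.2 A signed partition of unity

Every point of $\Omega$, including each boundary point, has a subcube of side $\lambda$ as a neighborhood relative to $\Omega$. By compactness, there are such subcubes $Q_1,\dots,Q_N$ and smooth functions $\chi_j\ge0$ with $\sum_j\chi_j=1$ on $\Omega$, each supported in the interior of $Q_j$ relative to $\Omega$. Thus $\chi_j$ vanishes near $\partial Q_j\setminus\partial\Omega$, but need not vanish on $\partial\Omega$. These choices depend only on $d$ and $\lambda$. Set

$$
K=(M+1)/\alpha,\qquad B=\Lambda e^{K/2}.
$$

**Lemma A.2.** *Let $a$ satisfy (1) and $\|\nabla a\|_{L^\infty}\le M$. There are functions $z_j$, vanishing outside $Q_j$, with $\sum_jz_j=1$ and $\sum_j\|z_j\|_{L^\infty}\le S=S(d,\alpha,\Lambda,M,\lambda)$, such that*

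$$
\int_{Q_j}z_jh^2\le B\int_{\partial\Omega}\chi_jh^2\qquad\text{for every $a$-harmonic $h$ on $Q_j$.} \tag{5}
$$

*Proof.* Let $\rho(x)=\operatorname{dist}(x,\partial\Omega)\le\frac12$, and put

$$
\theta=e^{K(1/2-\rho)}\ge1,\qquad w=(e^{K/2}-\theta)/K .
$$

Then $w\ge0$ is Lipschitz, $w=0$ on $\partial\Omega$, and $\nabla w=\theta\nabla\rho$. Define

$$
z_j=\chi_j-a\nabla w\cdot\nabla\chi_j-\nabla\cdot(aw\nabla\chi_j). \tag{6}
$$

These functions sum to $1$ because $\sum_j\nabla\chi_j=0$. They are bounded as claimed because (6) differentiates $a$ and $w$ at most once.

Drop the index $j$, and let $F=\chi h^2$, extended by zero to a nonnegative function in $W^{1,1}(\Omega)$. Both $w\chi$ and $aw\nabla\chi$ are Lipschitz and vanish on all of $\partial Q$. Integrating the last term of (6) by parts and using the product rule gives

$$
\begin{aligned}
\int_Qzh^2&=\int_Q\big(F-ah^2\nabla w\cdot\nabla\chi+aw\nabla\chi\cdot\nabla(h^2)\big)\\
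&=\int_\Omega\big(F-a\nabla w\cdot\nabla F\big)+\int_Qa\nabla(w\chi)\cdot\nabla(h^2).
\end{aligned} \tag{7}
$$

Testing the equation for $h$ with $w\chi h\in H^1_0(Q)$ shows that the last integral equals $-2\int_Qaw\chi|\nabla h|^2\le0$.

For the other integral, set $f=a\theta F\ge0$. Since $|\nabla\rho|=1$ a.e., $\theta\ge1$ and $Ka-\nabla a\cdot\nabla\rho\ge K\alpha-M=1$, we have

$$
-\nabla\rho\cdot\nabla f=\theta\,(Ka-\nabla a\cdot\nabla\rho)F-a\nabla w\cdot\nabla F\ \ge\ F-a\nabla w\cdot\nabla F .
$$

Split $\Omega$ into $2d$ pyramids according to the nearest face. Each pyramid consists of segments $y+t\nu$, $0\le t\le T(y)$, where $y$ lies on the face and $\nu=\nabla\rho$ is its inward normal. Along almost every segment, $-\nabla\rho\cdot\nabla f$ integrates to $f(y)-f(y+T(y)\nu)\le f(y)$. By Fubini's theorem,

$$
\int_\Omega\big(F-a\nabla w\cdot\nabla F\big)\le\int_{\partial\Omega}f\le B\int_{\partial\Omega}F .
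$$

Together with (7), this proves (5). ∎

**Remark.** With the single cube $Q=\Omega$ and $\chi=z=1$, the same proof gives $\|\mathcal G(a,g)\|_{L^2(\Omega)}\le\sqrt B\,\|g\|_{L^2(\partial\Omega)}$. This is the boundary estimate that [1] quotes.

### A.3 Summing over the cubes

*Proof of Theorem A.1.* Write $\varepsilon=\mathrm{Err}_{\mathcal D_\delta}(\Psi)+\mathrm{Err}_{\rm selfcon.}(\Psi)$ and $\beta=\mathrm{Err}_{\rm boundary}(\Psi)$, which we may assume finite. Fix $(a,g)\in\mathcal D_M$, and put

$$
u=\Psi(a,g),\qquad r=u-\mathcal G(a,g),\qquad X=\|r\|_{L^2(\Omega)}.
$$

Let $h_j$ be $a$-harmonic on $Q_j$ with $h_j=r$ on $\partial Q_j$. The pair $p_j=(\mathcal T_{Q_j}a,\ \mathcal T_{Q_j}u|_{\partial\Omega})$ lies in $\mathcal D_\delta$, because $\|\nabla\mathcal T_{Q_j}a\|_{L^\infty}\le\lambda M=\delta$. Applying (2) to $v=h_j+\mathcal G(a,g)$ gives $\mathcal T_{Q_j}(r-h_j)=\mathcal T_{Q_j}u-\mathcal G(p_j)$. Hence

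$$
\|r-h_j\|_{L^2(Q_j)}\le\lambda^{d/2}\Big(\|\mathcal T_{Q_j}u-\Psi(p_j)\|_{L^2(\Omega)}+\|\Psi(p_j)-\mathcal G(p_j)\|_{L^2(\Omega)}\Big)\le\varepsilon . \tag{8}
$$

In particular, $\|r+h_j\|_{L^2(Q_j)}\le2X+\varepsilon$. On $\partial Q_j\cap\partial\Omega$ we have $h_j=u-g$, so $\sum_j\int_{\partial\Omega}\chi_jh_j^2\le\beta^2$. Lemma A.2 and Cauchy–Schwarz now give

$$
X^2=\sum_j\int_{Q_j}z_jh_j^2+\sum_j\int_{Q_j}z_j(r-h_j)(r+h_j)\le B\beta^2+S\varepsilon(2X+\varepsilon).
$$

Therefore $(X-S\varepsilon)^2\le B\beta^2+(S^2+S)\varepsilon^2$, and so

$$
X\le\sqrt B\,\beta+(2S+1)\,\varepsilon .
$$

Taking the supremum over $\mathcal D_M$ proves (4). ∎

## Appendix B. The Standing Assumption

This appendix is not needed for the proof. It explains why assumption (1) must be read as covering the rescaled pairs.

**Where it is used.** That reading enters only in (8), to bound $\|\Psi(p_j)-\mathcal G(p_j)\|_{L^2(\Omega)}$ by the training error. The proof in [1] uses it at the same step. If $\Psi$ accepts all $g\in H^{1/2}(\partial\Omega)$ and nothing is assumed about the rescaled data, our proof still gives (4), with $\mathrm{Err}_{\mathcal D_\delta}$ replaced by the supremum of the error over the pairs $p_j$. Both theorems also hold, with the same proof, if the conditions on $g$ in (1) are replaced throughout by $g\in H^{1/2}(\partial\Omega)$.

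**Why it cannot simply be omitted.** Suppose $\alpha<\Lambda$, and let $s(x)=\prod_i\sin(\pi x_i)$. Let $v_g$ solve $\Delta v+d\pi^2\lambda^2v=0$ in $\Omega$ with boundary values $g-1$. This problem is uniquely solvable because $d\pi^2\lambda^2$ is below the first Dirichlet eigenvalue $d\pi^2$. Define

$$
\Psi(a,g)=\begin{cases}1+s&\text{if }g\equiv1\text{ and }\|\nabla a\|_{L^\infty}>\delta,\\ 1+v_g&\text{if }\|g\|_{L^\infty}>1,\\ \mathcal G(a,g)&\text{otherwise.}\end{cases}
$$

The training and boundary errors are zero. The self-consistency error is zero as well, since a test input falls under one of two cases.

- If it is in the third case, it stays there after rescaling, by the maximum principle. Then (2) gives (3).
- If it is in the first case, it moves to the second, since $s>0$ somewhere on the boundary of every subcube $Q$ of side $\lambda$. The function $\mathcal T_Qs$ solves the problem that defines $v$ for the rescaled data, so (3) holds.

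Yet $\mathrm{Err}_{\mathcal D_M}(\Psi)=\|s\|_{L^2(\Omega)}=2^{-d/2}>0$. Thus (4) can fail if the rescaled inputs are allowed to leave the training set.
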